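# Noisy Search Trees and the Price of Random Transitions in Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision problem with $K$ actions, horizon $H$ and deterministic transitions can be solved to accuracy $\varepsilon$ with $K^H\,\mathrm{poly}(H,\log K,1/\varepsilon)$ calls to a simulator. We show that no such bound holds when the transitions are random. For every $K\ge2$ and large $m=H/\log(1/\varepsilon)$, any planner needs $\Omega(K^H\varepsilon^{-c\log m/\log\log m})$ calls, where $c>0$ is an absolute constant. Hence a guarantee that is polynomial in $1/\varepsilon$ must grow with the horizon at a base strictly larger than $K$. For every discount factor $\gamma$, the minimax exponent of planning is strictly larger than the classical value $\log K/\log(1/\gamma)$. The bounds follow from a contraction inequality for the Kullback-Leibler divergence across a decision and the chance move that precedes it. On our hard instances, the order of this contraction is sharp.

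## 1. Introduction

Planning with a simulator is one of the basic tasks of reinforcement learning. An agent may sample the outcome of any action in any state, and it must estimate the optimal value of its current state or select a good action. When the state space is very large, the cost should depend only on the number of actions $K$, the horizon $H$ and the accuracy $\varepsilon$. If the transitions are *deterministic*, it suffices to simulate each of the $K^H$ action sequences $O(H\log K/\varepsilon^2)$ times. The same procedure finds the best *open-loop* plan in a random environment. With a discount factor $\gamma$, the minimax cost of open-loop planning is $\varepsilon^{-\max\{2,\log K/\log(1/\gamma)\}}$ up to logarithms (Bubeck and Munos, 2010).

When the transitions are *random*, an optimal agent reacts to what it observes, and comparing action sequences is no longer enough. The sparse sampling algorithm of Kearns et al. (2002) solves this closed-loop problem with $(KH/\varepsilon)^{O(H)}$ calls. Later planners adapt to favorable instances (Szörényi et al., 2014; Grill et al., 2016; Jonsson et al., 2020) or exploit entropy regularization (Grill et al., 2019). Multilevel Monte Carlo improves the worst case. It is polynomial in $1/\varepsilon$ for fixed $K$ and $\gamma$ (Beck et al., 2023), and it needs $K^{O(H)}\varepsilon^{-3}$ calls at a finite horizon (see arXiv:2612.32437, Appendix A.3).

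None of these guarantees is within a polynomial factor of $K^H$. The standard lower bounds, on the other hand, hide a reward at the end of one action sequence in a deterministic tree (Kearns et al., 2002; Bubeck and Munos, 2010), so they cannot detect any cost of random transitions. To our knowledge, it has remained open whether $K^H\,\mathrm{poly}(H,1/\varepsilon)$ calls suffice for fixed $K$, and whether closed-loop planning always attains the open-loop exponent. We answer both questions in the negative. The separation holds with two actions, binary terminal rewards and a transition law that is known to the planner. Proofs are collected in the appendix.

## 2. Noisy Search Trees

### 2.1 The Planning Problem

We consider Markov decision processes with a finite state space, $K\ge2$ actions and horizon $H$. Rewards are nonnegative, and their sum along any trajectory is at most one. A simulator call takes a state and an action and returns an independent sample of the reward and the next state. We write $V$ and $Q$ for the optimal state and action values. Logarithms are natural.

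**Definition 1 (Planning Cost).** *Let $N(K,H,\varepsilon)$ be the infimum of the numbers $n$ for which some randomized planner has the following property. On every such process, it makes at most $n$ calls in expectation and estimates the optimal value of the initial state within $\varepsilon$ with probability at least $2/3$.*

### 2.2 Types and Values

Our instances hide a good action at each step, but every transition has a small probability of turning a good situation into a bad one, or a bad one into a good one.

**Definition 2 (Noisy Search Tree).** *Fix an integer $B$ and a noise level $q\in(0,1/2)$. The root is a state of height $H$, and the leaves are the states of height $0$. A state of height $h\ge1$ has $K$ actions of height $h$. Each action has its own $B$ successors of height $h-1$ and leads to one of them uniformly at random.*

*Every state and action has a hidden type in $\{0,1\}$. Given the type of the root, the remaining types are drawn from the top down, with independent choices at different nodes:*

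1. *At a state of type $0$, all actions have type $0$. At a state of type $1$, one uniformly chosen action has type $1$ and the others have type $0$.*
2. *Each successor of an action of height $h$ independently inherits the type of that action, except that it is flipped with probability $q$ if $h\ge2$ and with probability $1/4$ if $h=1$.*

*Entering a leaf pays a reward equal to its type. All other rewards are zero.*

The types are drawn once, before planning begins. Each draw defines a finite decision process, and only the leaf rewards vary between draws. For large $B$, the value of a node of height $h$ and type $t$ is close to
$$
v_{h,t}:=\frac12+\frac{2t-1}{4}(1-2q)^{h-1}.
$$

**Theorem 3.** *Let $B\ge36KH^2/\varepsilon^2$, and let the root have type $t$. With probability at least $11/12$, every root action $a$, of type $t(a)$, satisfies $|Q(a)-v_{H,t(a)}|\le\varepsilon$. On this event the value of the root is within $\varepsilon$ of $v_{H,t}$.*

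Thus each noisy step reduces the difference in value between the two types by the factor $1-2q$. We will see that it reduces the available information by much more.

### 2.3 Likelihood Ratios

A *reader* for a node $u$ is a possibly randomized procedure that adaptively inspects leaves below $u$, each at most once. Let $R$ be the number of leaves it reads, and let $\mathbf E_t$ denote expectation when $u$ has type $t$.

Let $\Lambda_u$ be the probability of the observed leaf values below $u$ under type $1$, divided by their probability under type $0$. Both probabilities are positive because of the noise at the leaves. The reader's own choices contribute the same factor to the probability of a transcript under either type. The Kullback-Leibler divergence between the two transcript laws is therefore $\mathbf E_0[-\log\Lambda_u]$.

By Definition 2, a state $s$ with actions $a$, and an action $a$ of height at least two with successors $s_1,\dots,s_B$, satisfy
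$$
\Lambda_s=\frac1K\sum_a\Lambda_a,
\qquad
\Lambda_a=\prod_{i=1}^B\frac{q+(1-q)\Lambda_{s_i}}{1-q+q\Lambda_{s_i}}. \tag{1}
$$
On the logarithmic scale, evidence is combined by a soft maximum at decision nodes. At chance nodes it is saturated and then added.

## 3. Information Costs

### 3.1 Contraction in One Step

Consider the two operations in (1) separately. By Jensen's inequality, a decision divides the divergence per leaf read by at least $K$. A flip with probability $q$ multiplies it by at most $(1-2q)^2$, the contraction coefficient of the binary symmetric channel (Ahlswede and Gács, 1976). A loss of order $q$ is comparable to the loss in value, so these two facts can only yield a fixed power of $1/\varepsilon$.

However, the two bounds cannot both be nearly tight. To state this, define
$$
\ell:=\log\frac{1-q}{q},\qquad
g:=\frac{q\,\ell}{4\log\ell},\qquad
\psi(x):=(1-q+qx)\log\frac{1-q+qx}{q+(1-q)x}.
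$$
If an experiment has likelihood ratio $X$, then $\mathbf E_0[\psi(X)]$ is the divergence that remains when the hypothesis is first flipped with probability $q$.

**Theorem 4.** *Let $K\ge2$ and $\ell\ge10$. Let $\Lambda_1,\dots,\Lambda_K$ be positive random variables with finitely many values, such that $\mathbf E[\Lambda_a]=1$ for every $a$ and $\mathbf E[\prod_a\Lambda_a]=1$. Then*
$$
\mathbf E\Bigl[\psi\Bigl(\frac1K\sum_a\Lambda_a\Bigr)\Bigr]
\le\frac{1-g}{K}\sum_a\mathbf E[-\log\Lambda_a].
$$

The variables need not be independent, which allows us to apply the theorem to adaptive readers. The essential feature is that $g/q$ is unbounded as $q\to0$.

### 3.2 Contraction in the Whole Tree

Applying Theorem 4 at every height bounds the information that one leaf can provide about the root.

**Theorem 5.** *Let $\ell\ge30$. For all $K\ge2$, $H\ge1$ and $B\ge1$, every reader for the root satisfies*
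$$
\mathbf E_0[-\log\Lambda_{\mathrm{root}}]\le K^{-H}e^{-(H-1)g/2}\,\mathbf E_0[R].
$$

The quantity $g$ can be read as a cost of false alarms. At each height, a fraction of about $q$ of the bad actions looks good on a first trial. Dismissing these actions without losing the good one takes about $\ell/\log\ell$ further trials each. A reader that proceeds in this way shows that the order of $g$ is correct.

**Theorem 6.** *For every $K\ge2$ there are constants $q_K,C_K>0$ with the following property. For all $q\le q_K$, $H\ge1$ and $B\ge C_K\ell$, some reader identifies the type of the root with probability at least $2/3$ under either type, and it satisfies*
$$
\mathbf E_t[R]\le C_K\,\ell\,K^He^{C_KHg},\qquad t\in\{0,1\}.
$$

## 4. Lower Bounds for Planning

### 4.1 Finite Horizon

A simulator call reveals at most one leaf, and by Theorem 3 an accurate value estimate reveals the type of the root. Theorem 5 therefore translates into a bound on the planning cost.

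**Theorem 7.** *Let $\ell\ge30$ and $0<\varepsilon\le(1-2q)^{H-1}/10$. Then*
$$
N(K,H,\varepsilon)\ge\frac1{18}\,K^He^{(H-1)g/2}.
$$
*The bound holds even if the planner only has to succeed on noisy search trees with $B=\lceil36KH^2/\varepsilon^2\rceil$. With $1/36$ in place of $1/18$, it also bounds the worst-case cost of returning an $\varepsilon$-optimal first action with probability $2/3$.*

The noise level is still free. We can choose it as large as the accuracy permits, or we can hold it fixed while the horizon grows. These two choices give our main result.

**Theorem 8.** *Let $K\ge2$.*

*(a) If $\varepsilon\le1/100$ and $m:=H/\log(1/\varepsilon)\ge e^{30}$, then*
$$
N(K,H,\varepsilon)\ge\frac1{18}\,K^H\Bigl(\frac1\varepsilon\Bigr)^{\frac{\log m}{50\log\log m}}.
$$

*(b) For every $p\ge2$ there is an $\eta_p\ge p^{-O(p)}$, independent of $K$, with the following property. If $N(K,H,\varepsilon)\le A\,b^H\varepsilon^{-p}$ holds for some constant $A$ and all $H$ and $\varepsilon$, then $b\ge(1+\eta_p)K$.*

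In particular, as $H\to\infty$,
$$
\frac{N(K,H,\varepsilon)}{K^H}\ge
\begin{cases}
H^{\Omega(1/\log\log H)} & \text{if }\varepsilon=1/100,\\[2pt]
H^{\Omega(\log H/\log\log H)} & \text{if }\varepsilon=1/H.
\end{cases}
$$
The first case excludes a polylogarithmic overhead at constant accuracy. The second excludes every bound of the form $K^H\,\mathrm{poly}(H,1/\varepsilon)$.

### 4.2 Discounted Rewards

Now let the rewards lie in $[0,1]$ at every step and be discounted by $\gamma$. Define $N_\gamma(K,\varepsilon)$ as in Definition 1. Discounting and noise both shrink the value gap, and in our construction a sufficiently small amount of noise produces more planning cost for the same shrinkage.

**Theorem 9.** *For every $K\ge2$ and $\gamma\in(0,1)$,*
$$
\liminf_{\varepsilon\to0}\frac{\log N_\gamma(K,\varepsilon)}{\log(1/\varepsilon)}>\frac{\log K}{\log(1/\gamma)}.
$$

When $K\gamma^2\ge1$, the right-hand side is the open-loop exponent of Bubeck and Munos (2010). Throughout this range, closed-loop planning is therefore harder by a positive power of $1/\varepsilon$.

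## 5. Discussion & Conclusions

The number of action sequences does not determine the cost of planning up to polynomial factors. Rare random transitions force a planner to repeat its search, and the cost of these repetitions is out of proportion to the effect of the transitions on the value.

Several ingredients of the argument are classical. Hiding a single good move, and analyzing a tree by restricting the algorithm to its parts, are standard in randomized query complexity (Saks and Wigderson, 1986; Jayram et al., 2003). The inheritance of types at chance nodes is a broadcast process (Evans et al., 2000). Layer-by-layer contraction of information goes back to work on noisy circuits (Evans and Schulman, 1999; see also Polyanskiy and Wu, 2017). The final change of measure is the usual one for bandit problems (Kaufmann et al., 2016). Feige et al. (1994) showed that noise at the leaves of a disjunction costs only a constant factor. The additional ingredient here is Theorem 4, which treats a decision and a chance move together and captures the cost of noise inside the tree.

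Our results are asymptotic, and we have not optimized the constants. The threshold $e^{30}$ is far beyond practical horizons, and the increase in the exponent that our proof of Theorem 9 provides is very small. Theorem 6 shows that the analysis is sharp for noisy search trees, but it is not an upper bound for general processes. We do not determine the exact order of $N(K,H,\varepsilon)/K^H$ or the exact discounted exponent.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

For a state $s$ of height $h$, let $D_s:=\max_a|Q(a)-v_{h,t(a)}|$. Put $e_h:=\max_t\mathbf E_t[D_s]$ and $e_0:=0$. If $s$ has type $t$, then $\max_av_{h,t(a)}=v_{h,t}$, and so $|V(s)-v_{h,t}|\le D_s$.

Condition on the types of the actions of $s$. Each $Q(a)$ is the average of $B$ independent variables in $[0,1]$, so its variance is at most $1/(4B)$. Its mean equals $v_{1,t(a)}$ if $h=1$. If $h\ge2$, its mean is within $e_{h-1}$ of $v_{h,t(a)}$, because
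$$
v_{h,t}=(1-q)v_{h-1,t}+q\,v_{h-1,1-t}.
$$
The expected maximum of $K$ absolute deviations from the mean is at most the square root of the sum of the variances. Hence
$$
e_h\le e_{h-1}+\sqrt{K/(4B)},
$$
which gives $e_H\le\varepsilon/12$. Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 4

Define
$$
\phi(x):=x-1-\log x,\qquad \mu:=q\ell,\qquad \nu:=\frac{\mu+2q-g}{2},\qquad x_0:=\frac1\ell .
$$
Since $\ell\ge10$, we have $0<g\le\mu/9<1$ and $\nu\ge4\mu/9+q$. Using $x_0\le1/10$ and $\mu\ge10q$, we obtain
$$
\nu(1-x_0)^2\ge0.36\mu+0.81q\ge\frac\mu4+q=g\log\ell+q. \tag{2}
$$
For $x>0$ write $y:=1-q+qx$ and $z:=q+(1-q)x$, so that $\psi(x)=y\log(y/z)$. The number $y$ lies between $1$ and $z$, and $z$ lies between $1$ and $x$.

*Step 1.* The function $w\mapsto w\log(w/z)-w+z$ is convex and has its minimum at $w=z$. Its value at $y$ is therefore at most its value at $1$. As $z-y=(1-2q)(x-1)$, this says that
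$$
\psi(x)+(1-2q)(x-1)\le\phi(z). \tag{3}
$$

*Step 2.* We claim that for all $x>0$,
$$
g\,\phi(x)\le\nu(x-1)^2+\phi(x)-\phi(z). \tag{4}
$$
Suppose first that $x\ge x_0$. The ratio
$$
\frac{\phi(x)}{(x-1)^2}=\int_0^1\frac{w\,dw}{1+w(x-1)}
$$
decreases in $x$, and $\phi(x_0)\le\log\ell$. By (2), it follows that $g\phi(x)\le\nu(x-1)^2$. Moreover $\phi(z)\le\phi(x)$, because $z$ lies between $1$ and $x$. This proves (4) in the first case.

Suppose now that $x<x_0$, and put $r:=x_0/x>1$. Then
$$
\frac zx=1+\frac{q(1-x)}x\ge1+q(\ell-1)r\ge1+gr\ge r^g,
$$
where the last step is Bernoulli's inequality. Since $z-x\le q$,
$$
\phi(x)-\phi(z)=\log\frac zx-(z-x)\ge g\log r-q.
$$
By (2), we also have $\nu(x-1)^2\ge g\log\ell+q$. The right-hand side of (4) is thus at least $g\log(\ell r)=g\log(1/x)\ge g\phi(x)$.

*Step 3.* Combining (3) and (4) gives
$$
\psi(x)+(1-2q)(x-1)\le(1-g)\phi(x)+\nu(x-1)^2 .
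$$
Substitute $(x-1)^2=(x^2-1)-2(x-1)$ and $2\nu=\mu+2q-g$. The inequality becomes
$$
\chi(x):=\psi(x)+\mu(x-1)\le-(1-g)\log x+\nu(x^2-1). \tag{5}
$$

*Step 4.* The function $\chi$ is nonincreasing. Indeed, with $\rho:=y/z$,
$$
\psi'(x)=q\log\rho+q-(1-q)\rho .
$$
Over all $\rho>0$, this expression is largest at $\rho=q/(1-q)$, where it equals $-q\ell=-\mu$.

*Step 5.* Let $X$ and $\Gamma$ be the arithmetic and geometric means of $\Lambda_1,\dots,\Lambda_K$. Then $\Gamma\le X$ and $\mathbf E[X]=1$. Since $K\ge2$, we also have $\mathbf E[\Gamma^2]\le(\mathbf E[\Gamma^K])^{2/K}=1$. By Step 4 and (5),
$$
\mathbf E[\psi(X)]=\mathbf E[\chi(X)]\le\mathbf E[\chi(\Gamma)]
\le(1-g)\,\mathbf E[-\log\Gamma]
=\frac{1-g}K\sum_a\mathbf E[-\log\Lambda_a].\qquad∎
$$

### A.3 Proof of Theorem 5

We use one observation repeatedly. Below a node of type $0$, the subtrees of the children are independent. The part of a reader's activity that falls within one of these subtrees is therefore itself a randomized reader for that child, since the other subtrees can be regarded as private randomness. We write $R_u$ for the number of leaves read below $u$.

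Define
$$
\kappa_h:=\Bigl(\frac{1-g}{K(1-q)}\Bigr)^{h-1}.
$$
We show by induction that every reader for an action $a$ of height $h$ satisfies
$$
\mathbf E_0[-\log\Lambda_a]\le\kappa_h\,\mathbf E_0[R_a]. \tag{6}
$$

*Base case.* For $h=1$, the leaves are independent Bernoulli variables with mean $1/4$ under type $0$ and mean $3/4$ under type $1$. By the chain rule, the divergence equals $\frac12\log3\cdot\mathbf E_0[R_a]$, which is at most $\mathbf E_0[R_a]$.

*From actions to a state.* Assume (6) at height $h$, and take any reader for a state $s$ of height $h$. Under type $0$ all actions of $s$ have type $0$, so the observation gives
$$
\sum_a\mathbf E_0[-\log\Lambda_a]\le\kappa_h\,\mathbf E_0[R_s]. \tag{7}
$$
Relative to this law, $\Lambda_a$ is the likelihood ratio of the transcript when action $a$ alone has type $1$. Similarly, $\prod_a\Lambda_a$ is the likelihood ratio when all actions have type $1$. All these transcript laws have the same support, so $\mathbf E_0[\Lambda_a]=\mathbf E_0[\prod_a\Lambda_a]=1$. Theorem 4, together with (1) and (7), yields
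$$
\mathbf E_0[\psi(\Lambda_s)]\le\frac{1-g}K\,\kappa_h\,\mathbf E_0[R_s]. \tag{8}
$$

*From states to an action.* Take a reader for an action $a$ of height $h+1$ and type $0$, and consider the reader that it induces on one successor $s$. In the next display, $\mathbf E_0$ and $\mathbf E_1$ refer to the type of $s$. The actual expectation is the mixture $\bar{\mathbf E}=(1-q)\mathbf E_0+q\mathbf E_1$, whose transcript law has density $1-q+q\Lambda_s$ with respect to the law under type $0$. Therefore
$$
\bar{\mathbf E}\Bigl[\log\frac{1-q+q\Lambda_s}{q+(1-q)\Lambda_s}\Bigr]
=\mathbf E_0[\psi(\Lambda_s)]
\le\frac{1-g}K\,\kappa_h\,\mathbf E_0[R_s]
\le\kappa_{h+1}\,\bar{\mathbf E}[R_s].
$$
Here we used (8) and $(1-q)\mathbf E_0[R_s]\le\bar{\mathbf E}[R_s]$. Summing over the successors and applying (1) proves (6) at height $h+1$.

*The root.* Jensen's inequality and (7) give
$$
\mathbf E_0[-\log\Lambda_{\mathrm{root}}]\le\frac{\kappa_H}K\,\mathbf E_0[R]
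=K^{-H}\Bigl(\frac{1-g}{1-q}\Bigr)^{H-1}\mathbf E_0[R].
$$
For $\ell\ge30$ we have $g\ge2.2q$, and hence $-\log(1-q)\le1.1q\le g/2$. It follows that $(1-g)/(1-q)\le e^{-g/2}$. ∎

### A.4 Proof of Theorem 6

Put $\lambda:=\ell/\log\ell$, $n:=\lceil2\lambda\rceil$ and $M:=\lceil1/(q\lambda)\rceil$, and note that $g=q\lambda/4$. Throughout, $q$ is sufficiently small in terms of $K$.

To test a state, test all its actions and return $1$ if any of them returns $1$. To test an action of height $h$, use distinct successors as follows.

- If $h=1$, return the majority of $O_K(\ell)$ leaves, enough to make the error probability at most $q/K$.
- If $h$ is even, test one successor and return $0$ if it returns $0$. Otherwise test up to $n$ further successors. Return $1$ as soon as one of these returns $1$, and return $0$ if none does.
- If $h>1$ is odd, test $d_h$ successors and return $1$ if any returns $1$.

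Here $d_h=2$ if $h\equiv1\pmod{2M}$, and $d_h=1$ otherwise. Let $\alpha_h$ and $\beta_h$ be the error probabilities at states of height $h$ and type $0$ and $1$, respectively. Both are at most $q$ for $h=1$.

*False positives.* We claim that $\alpha_h\le q$ for even $h$ and $\alpha_h\le4Kq$ for odd $h$. A successor of an action of type $0$ returns $1$ with probability at most $\sigma:=\alpha_{h-1}+q\le5Kq$. For even $h$, this gives $\alpha_h\le Kn\sigma^2\le25K^3nq^2\le q$. For odd $h>1$, we have $\sigma\le2q$, and so $\alpha_h\le2K\sigma\le4Kq$.

*False negatives.* We claim that $\beta_h\le1/\lambda+2qj$, where $j$ is the remainder of $h-1$ modulo $2M$. By induction, a successor of an action of type $1$ returns $0$ with probability at most
$$
f:=\beta_{h-1}+q\le1/\lambda+4qM\le6/\lambda .
$$
If $d_h=2$, then $\beta_h\le f^2\le1/\lambda$. Otherwise $\beta_h\le f+f^n\le\beta_{h-1}+2q$, because
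$$
f^n\le(6/\lambda)^{2\lambda}=e^{-(2-o(1))\ell}\le q .
$$
Thus both error probabilities stay below $1/3$ at every height.

*Cost.* Let $u_h$ and $w_h$ be the expected numbers of leaves read at states of type $0$ and $1$. Define
$$
\theta:=(1+7q)(1+5Kqn),\qquad U_1:=u_1=w_1,\qquad U_h:=K\theta d_hU_{h-1}.
$$
We claim that $u_h\le U_h$, that $w_h\le5U_h$ for odd $h$, and that $w_h\le7U_h$ for even $h$. Given the type of an action, the decision to test a successor is independent of that successor's subtree. The expected cost of the action is therefore the expected number of successors tested times the expected cost of one.

An action of type $0$ tests at most $d_h(1+5Kqn)$ successors in expectation. Each costs at most $u_{h-1}+qw_{h-1}\le(1+7q)U_{h-1}$. Hence $u_h\le U_h$.

A successor of an action of type $1$ costs at most $w_{h-1}+U_{h-1}$. For odd $h$, this gives $w_h\le U_h+8d_hU_{h-1}\le5U_h$. For even $h$, let $\pi$ be the probability that such a successor returns $1$. The expected number tested is at most $1+\pi\cdot(1/\pi)=2$, so $w_h\le U_h+12U_{h-1}\le7U_h$.

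Finally, $U_1=O_K(\ell)$, $\log\theta=O_K(q\lambda)$, and $\prod_{h=2}^Hd_h\le2^{Hq\lambda/2}$. This proves the stated bound. ∎

### A.5 Proof of Theorem 7

Take a planner that succeeds with at most $n$ expected calls on every instance, and run it on a noisy search tree with the stated $B$. The simulator chooses successors independently of the types, and each call reveals at most one leaf. The planner and the simulator together therefore form a reader with $\mathbf E_0[R]\le n$.

Declare the root to have type $1$ if the estimate exceeds $1/2$. The assumption on $\varepsilon$ gives $|v_{H,t}-1/2|\ge2.5\varepsilon$. By Theorem 3, this test errs with probability at most $1/3+1/12=5/12$ under either type. The two transcript laws thus have total variation distance at least $1/6$. By Pinsker's inequality and Theorem 5,
$$
\frac1{18}\le\mathbf E_0[-\log\Lambda_{\mathrm{root}}]\le K^{-H}e^{-(H-1)g/2}\,n .
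$$

For action selection, replace one root action by an action that pays $1/2$ and ends the episode. Generate the other $K-1$ root actions as in Definition 2. The proof of Theorem 3 applies to these actions unchanged. On the event of that theorem, the new action is the only $\varepsilon$-optimal action under type $0$, and it is not $\varepsilon$-optimal under type $1$. The selected action therefore gives a test with error at most $5/12$.

In the last step of the proof of Theorem 5, Jensen's inequality now gives the factor $\kappa_H/(K-1)\le2\kappa_H/K$. The lower bound is thus reduced by at most a factor of two. ∎

### A.6 Proof of Theorem 8

We use that $1-2q\ge e^{-3q}$ for $q\le1/6$.

(a) Choose $q:=1/(6m)$, so that $\ell=\log(6m-1)\ge\log m\ge30$. Then
$$
(1-2q)^{H-1}\ge e^{-3qH}=\sqrt\varepsilon\ge10\varepsilon,
$$
and Theorem 7 applies. The function $x/\log x$ increases for $x\ge e$, and $H\ge25$. Hence
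$$
\frac{(H-1)g}2=\Bigl(1-\frac1H\Bigr)\frac{\log(1/\varepsilon)}{48}\,\frac{\ell}{\log\ell}
\ge\frac{\log(1/\varepsilon)\,\log m}{50\log\log m}.
$$

(b) Choose $\ell\ge30$ with $\ell/\log\ell\ge24p+8$, which is possible with $\ell=O(p\log p)$. Put $q:=1/(1+e^\ell)$. Then $g/2\ge(3p+1)q$. Theorem 7 with $\varepsilon:=e^{-3qH}/10$ gives
$$
A\,b^H\,10^p\,e^{3pqH}\ge\frac1{18}\,K^He^{(3p+1)q(H-1)}
$$
for every $H$. Taking $H$-th roots and letting $H\to\infty$ yields $b\ge Ke^q$. We may therefore take $\eta_p:=q$. ∎

### A.7 Proof of Theorem 9

Write $L:=\log(1/\gamma)$. Fix $q$ so small that $\ell\ge30$ and
$$
\frac{g/2}{3q}=\frac{\ell}{24\log\ell}>\frac{\log K}L. \tag{9}
$$
For $\varepsilon<1/10$, set
$$
H:=1+\Bigl\lfloor\frac{\log(1/(10\varepsilon))}{L+3q}\Bigr\rfloor,
\qquad
\varepsilon':=\varepsilon\,\gamma^{-(H-1)} .
$$
Then $\varepsilon'\le e^{-3q(H-1)}/10\le(1-2q)^{H-1}/10$.

Turn a noisy search tree of height $H$ into a discounted process by making its leaves absorbing, with no further reward. Its discounted value is $\gamma^{H-1}$ times its undiscounted value. A discounted planner with accuracy $\varepsilon$ therefore estimates the undiscounted value within $\varepsilon'$. Theorem 7 gives $N_\gamma(K,\varepsilon)\ge K^He^{(H-1)g/2}/18$, and so
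$$
\liminf_{\varepsilon\to0}\frac{\log N_\gamma(K,\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\log K+g/2}{L+3q}.
$$
By (9), the right-hand side is strictly larger than $\log K/L$. ∎
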